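# STABLE VALUES AND LIMITS OF SOLUTION SETS IN SET-VALUED OPTIMIZATION WITH VARIABLE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which nondominated values of a set-valued problem with variable order survive all small Hausdorff perturbations. The graph of the objective over the feasible set is compact, and the ordering map is continuous, with an Osgood (for instance, Lipschitz) modulus in the value variable. To each value we attach the closed convex hull of the ordering cones at the points where it is attained. If these hulls are well-based, the stable values form exactly the closure of the set of nondominated values that are local Henig minima for their hull. The usual proper nondominance is not sufficient, even for linear problems. If, in addition, the ordering cones share an interior ball and a uniformly positive functional, we describe all Painlevé-Kuratowski limits of perturbed solution sets. For every concave modulus that violates Osgood's condition, the characterization fails in the plane.

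**Keywords.** Cone enlargements; Osgood condition; Proper efficiency; Stability; Variable order.

## 1. Introduction and Preliminaries

This paper concerns the stability of nondominated solutions for variable ordering structures, in the sense of [1, 2, 3]. Durea, Florea, Maxim and Strugariu [4] considered two questions in this setting: how solutions react to perturbations of the objective and of the constraints, and when a fixed order can take the place of the variable one. Their stability results show that limits of approximate weak solutions of perturbed problems are approximate weak solutions of the original problem. They do not address the opposite question: which solutions can be approached by solutions of *every* nearby problem? We show that the answer comes from a conversion to fixed order, combined with a cone enlargement.

For a fixed cone there is a developed theory of such lower stability (see [5, 6, 7, 8], and [9] for essential solutions). It relies largely on transitivity and on the domination property, which are also the natural hypotheses for more general domination structures [6]. A variable order usually has neither. After a small perturbation, a solution may be dominated by a nearby point, that point by another one, and the resulting chain may end far away.

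The main results are the following.

- For problems with compact graph, a continuous ordering map with an Osgood modulus, and well-based *relaxed cones*, the stable values are exactly the limits of *relaxed proper* values (Theorem 3.1). Neither convexity of the problem, nor transitivity, nor solidness of the cones is assumed.
- If the cones also share an interior ball and a uniformly positive functional, we characterize the limits of perturbed solution sets (Theorem 4.1). Under these assumptions on the cones, and when they depend only on the value, the description of the stable values extends to closed bounded sets (Theorem 3.2).
- The Osgood condition cannot be weakened (Theorem 5.1).

We are not aware of an earlier necessary and sufficient condition for this kind of stability under a variable order. Minimal and robust elements, also studied in [4], are not treated here.

Proper efficiency through enlarged cones goes back to Henig [10], and was adapted to variable orders in [11, 12]. The use of the upper limit of the ordering map as a fixed cone is suggested by [4, Proposition 4.1]. Lower stability of strongly proper points for a fixed cone is studied in [8]. Our chain constructions are discrete versions of the Filippov estimate and of the Filippov-Ważewski relaxation for differential inclusions (see [13]). The last counterexample is inspired by the causal bubbles of continuous Lorentzian metrics [14].

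Section 2 introduces the relaxed cones and compares two notions of properness. Section 3 identifies the stable values, Section 4 describes the limits of solution sets, and Section 5 deals with the sharpness of the Osgood condition.

Throughout, $X$ is a metric space, $Y\neq\{0\}$ is a real Banach space, and $Z=X\times Y$ carries the maximum metric. Open and closed balls are written $B(y,r)$ and $D(y,r)$. The *value* of $(x,y)\in Z$ is $y$. For $G\subset Z$, $V(G)$ is the set of values of its points, and $G_y=G\cap(X\times\{y\})$. The Hausdorff distance is $d_H$. For nonempty compact sets, $G_n\to G$ means $d_H(G_n,G)\to0$. In this case, every sequence $z_n\in G_n$ has a subsequence converging to a point of $G$. We use the Painlevé-Kuratowski limits
$$\operatorname{Liminf}E_n=\{z\mid d(z,E_n)\to0\},\qquad \operatorname{Limsup}E_n=\{z\mid \liminf d(z,E_n)=0\},$$
and write $\operatorname{Lim}E_n$ when they coincide.

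## 2. Cone Enlargements and Relaxed Proper Efficiency

For a cone $C\subset Y$ and $\varepsilon\ge0$, put
$$C^\varepsilon=\{v\in Y\mid d(v,C)\le\varepsilon\|v\|\}.$$
This is the first type enlargement of [4]. A closed convex cone $C$ is *well-based* if there is $\ell\in Y^*$ with $\ell(v)\ge\|v\|$ on $C$ (compare [4, Lemma 2.1]).

**Lemma 2.1.** *Let $C,C_1,C_2$ be nonzero cones.*

(i) *If $C_1\subset C_2^\theta$ and $\varepsilon\le1$, then $C_1^\varepsilon\subset C_2^{\varepsilon+2\theta}$.*

(ii) *If $\ell(v)\ge\|v\|$ on $C$ and $\varepsilon\le(4\|\ell\|)^{-1}$, then $\ell(v)\ge\|v\|/2$ on $C^\varepsilon$.*

*Proof.* For $u\in C_1$ one has $d(v,C_2)\le\theta\|v\|+(1+\theta)\|v-u\|$. For $u\in C$ one has $\ell(v)\ge\|v\|-2\|\ell\|\|v-u\|$, because $\|\ell\|\ge1$. In both cases, let $\|v-u\|$ approach its infimum. $\square$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is an *Osgood modulus* if $\int_0^1dt/\omega(t)=\infty$.

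**Definition 2.1.** An *ordering map* is a map $K:Z\rightrightarrows Y$ whose values are nonzero closed convex cones.

(i) $K$ is *continuous* if, for all $z\in Z$ and $\theta>0$, one has $K(z')\subset K(z)^\theta$ and $K(z)\subset K(z')^\theta$ for all $z'$ near $z$.

(ii) $K$ *has the modulus* $\omega$ if there is $c>0$ such that
$$K(x,y)\subset K(x,y')^{c\,\omega(\|y-y'\|)}\quad\text{for all }x\in X,\ y,y'\in Y.$$

(iii) $K$ is *uniform* if there are $e\in Y$ and $\ell\in Y^*$ such that, for all $z\in Z$,
$$D(e,1)\subset K(z)\subset\{v\mid\ell(v)\ge\|v\|\}.$$

A continuous ordering map has closed graph. Condition (ii) concerns only the value variable, so it is automatic for the maps $K(x)$ of [3]. In (iii) one necessarily has $\|e\|\ge1$. Assumptions like (iii) appear in [4, Section 3 and Remark 4.3].

We encode the problem of minimizing $F(x)$ subject to $x\in A$ by the set $G=\operatorname{Gr}F\cap(A\times Y)$. Thus perturbations of $F$ and of $A$ become perturbations of $G$. When $X$ is a singleton, we identify $G$ with a subset of $Y$.

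**Definition 2.2.** A point $(x',y')$ *dominates* $y\in Y$ if $y-y'\in K(x',y')\setminus\{0\}$. It does so *strictly* if this difference also lies in $\operatorname{int}K(x',y')$.

We denote by $S(G)$ the set of points of $G$ whose value is not dominated by any point of $G$. The set $S_w(G)$ is defined likewise with strict domination. Put $N(G)=V(S(G))$ and $N_w(G)=V(S_w(G))$.

For compact $G$, a point $\bar y$ is a *stable value* if $\bar y\in\operatorname{Liminf}N(G_n)$ whenever $G_n\to G$.

**Definition 2.3.** Let $G$ be compact and $y\in V(G)$. The *relaxed cone* at $y$ is
$$K_G(y)=\operatorname{cl}\operatorname{conv}\bigcup_{z\in G_y}K(z).$$
We call $y$ a *relaxed proper value*, and write $y\in P(G)$, if $y\in N(G)$ and there is $\varepsilon\in(0,1]$ such that
$$y-y'\notin K_G(y)^\varepsilon\quad\text{for all }y'\in V(G)\text{ with }0<\|y-y'\|\le\varepsilon.\tag{2.1}$$

Relation (2.1) says that $y$ is a local Henig minimum of $V(G)$ for the *fixed* cone $K_G(y)$.

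**Remark 2.1.** The relaxed cones are well-based if $K$ is uniform. They are also well-based if $K$ does not depend on $x$ and has well-based values, which in finite dimensions just means pointed values. For a well-based relaxed cone, [4, Proposition 2.1] shows that each of the four enlargements of [4] can be used in (2.1).

If $K$ is continuous and $G$ is compact, then for $y\in V(G)$ and $\theta>0$ there is $r>0$ such that
$$\text{each }z\in G\text{ with value in }B(y,r)\text{ admits }z'\in G_y\text{ with }K(z)\subset K(z')^\theta,\ K(z')\subset K(z)^\theta.\tag{2.2}$$
Indeed, a sequence of counterexamples with $r\to0$ would have a cluster point in $G_y$.

We call $y\in V(G)$ *properly nondominated* if, for some $\varepsilon>0$, no $(x',y')\in G$ satisfies $y-y'\in K(x',y')^\varepsilon\setminus\{0\}$.

**Proposition 2.1.** *Let $K$ be continuous and $G$ compact. Every $y\in P(G)$ is properly nondominated. The converse holds at $y$ if $K$ is constant on $G_y$.*

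*Proof.* Let $y\in P(G)$, and suppose that $z_n=(x_n,y_n)\in G$ and $y-y_n\in K(z_n)^{1/n}\setminus\{0\}$. We may assume that $z_n\to z'=(x',y')\in G$. By Lemma 2.1 (i), for each $\theta>0$ we have $y-y_n\in K(z')^\theta$ for large $n$. Hence $y-y'\in K(z')$, which forces $y'=y$. Then $K(z')\subset K_G(y)$, and (2.1) is contradicted.

Conversely, let $K$ be constant on $G_y$. By (2.2) and Lemma 2.1 (i), for $\theta\le1$ we have $K_G(y)^\theta\subset K(z)^{3\theta}$ for all $z\in G$ with value near $y$. This gives (2.1). $\square$

The next example explains why the convex hull is needed.

**Example 2.1.** Let $X=[0,1]\times[-1,1]$, $Y=\mathbb R^3$, $f(x)=(x_1,0,0)$, $G=\operatorname{Gr}f$, and
$$K(x)=\Big\{v\ \Big|\ v_3\ge\sqrt{v_1^2+v_2^2}\Big\}+\mathbb R_+(1,x_2,1-x_2^2).$$
This map is continuous and uniform, with $e$ and $\ell$ suitable multiples of $(0,0,1)$ and $v_1+2v_3$.

An element of $K(x)$ with $v_3=0$ is a nonnegative multiple of $(1,1,0)$ or of $(1,-1,0)$. So $\pm(1,0,0)\notin K(x)$ for all $x$, and by compactness *every* value is properly nondominated. However, each relaxed cone contains $(1,1,0)+(1,-1,0)$, so $P(G)=\{0\}$.

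Consider the linear perturbation $f_\delta(x)=(x_1,-\delta x_2,0)$ with $\delta>0$, and let $x_1\ge2\delta$. If $x_2<1$, then $f_\delta(x)$ is dominated at $x'=(x_1-\delta(1-x_2),1)$. If $x_2=1$, it is dominated at $x'=(x_1-2\delta,-1)$. Hence no nonzero value is stable.

## 3. Characterization of the Stable Values

The first lemma concerns a fixed cone.

**Lemma 3.1.** *Let $Q$ be a nonzero well-based closed convex cone, $\bar y\in V\subset Y$ and $\varepsilon\in(0,1]$. Suppose that $\bar y-y\notin Q^\varepsilon$ for all $y\in V$ with $0<\|y-\bar y\|\le\varepsilon$. Then there is $\theta>0$ with the following property. Every closed set $V'$ with $d_H(V',V)<h\le\varepsilon/2$ contains a point $y_*$ such that $\|y_*-\bar y\|\le7h/\varepsilon$ and*
$$y_*-y\notin Q^\theta\setminus\{0\}\quad\text{for all }y\in V'\cap D(\bar y,\varepsilon/2).$$

*Proof.* Take $\ell$ with $\ell(v)\ge\|v\|$ on $Q$. Put $\mu=\varepsilon/(2\|\ell\|)$, $\theta=\mu/4$ and
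$$\psi(y)=d(\bar y-y,Q)+\mu\,\ell(y-\bar y).$$
The function $\psi$ is $\frac32$-Lipschitz, $\psi(\bar y)=0$, and $\psi(y)\ge\frac\varepsilon2\|y-\bar y\|$ on $V\cap D(\bar y,\varepsilon)$. Since $d(\cdot,Q)$ is subadditive, Lemma 2.1 (ii) gives
$$\psi(y-v)\le\psi(y)+d(v,Q)-\mu\ell(v)\le\psi(y)-\theta\|v\|\quad\text{for }v\in Q^\theta.\tag{3.1}$$

Apply Ekeland's principle [15] on $V'\cap D(\bar y,\varepsilon/2)$, starting from a point within $h$ of $\bar y$. We get $y_*$ in this set with $\psi(y_*)\le3h/2$ and $\psi(y)>\psi(y_*)-\theta\|y-y_*\|$ for all its other points $y$. By (3.1), $y_*$ has the required minimality.

Finally, take $y\in V$ with $\|y-y_*\|<h$. Then $y\in D(\bar y,\varepsilon)$ and $\psi(y)\le3h$. Hence $\|y_*-\bar y\|\le h+6h/\varepsilon\le7h/\varepsilon$. $\square$

To prove instability we build chains of successive dominations. Until Theorem 3.1, $G$ is a nonempty compact set and $V=V(G)$.

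**Definition 3.1.** An *$\varepsilon$-chain* from $w_0$ to $w_k$, where $k\ge0$, consists of points $w_0,\dots,w_k\in Y$ and *guides* $z_j=(x_j,y_j)\in G$, $0\le j<k$, such that
$$\|w_j-y_j\|<\varepsilon,\qquad d(w_{j+1}-w_j,K(z_j))<\varepsilon\|w_{j+1}-w_j\|.$$
Its *length* is $\sum_j\|w_{j+1}-w_j\|$.

The steps of a chain are nonzero, and chains can be concatenated. If $k\ge1$, the endpoint $w_k$ can be moved slightly without changing the guides.

**Lemma 3.2.** *Let $y\in V$, let $K_G(y)$ be well-based, and suppose that (2.1) holds for no $\varepsilon$. Then, for every $\varepsilon>0$, there is an $\varepsilon$-chain with $k\ge1$ from a point of $V$ to $y$, all of whose guides lie in $G_y$.*

*Proof.* Take $\ell$ with $\ell(v)\ge\|v\|$ on $K_G(y)$, and let $\theta\in(0,1/8)$. There is $y'\in V$ such that $v=y-y'$ satisfies $0<\|v\|\le\theta$ and $v\in K_G(y)^\theta$. Hence
$$v=u_0+\dots+u_{k-1}+q,\qquad u_j\in K(z_j)\setminus\{0\},\quad z_j\in G_y,\quad\|q\|<2\theta\|v\|.$$
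The number $s=\sum_j\|u_j\|$ satisfies $\|v\|/2\le s\le\ell(v-q)\le2\|\ell\|\theta$.

Put $v_j=u_j+s^{-1}\|u_j\|q$. Then $\sum_jv_j=v$ and $\|v_j-u_j\|<4\theta\|u_j\|$. Consequently,
$$\tfrac12\|u_j\|\le\|v_j\|\le\tfrac32\|u_j\|,\qquad d(v_j,K(z_j))<8\theta\|v_j\|.$$
The points $w_j=y'+\sum_{i<j}v_i$ satisfy $w_k=y$ and $\|w_j-y\|\le3\|\ell\|\theta$. For small $\theta$ they form an $\varepsilon$-chain. $\square$

In the next statements, $U\subset Y$ is a set meeting $V$, and $\ell\in Y^*$ satisfies
$$\ell(v)\ge\|v\|\quad\text{for all }v\in K(z)\text{ and all }z\in G\text{ with value in }U.\tag{3.2}$$
We put $P_U=P(G)\cup(V\setminus U)$.

**Lemma 3.3.** *Assume (3.2), and let $0<\varepsilon\le(4\|\ell\|)^{-1}$. For every $y\in V$ there is an $\varepsilon$-chain of length at most $(2\|\ell\|+1)\operatorname{diam}V$ from a point $w\in V$ with $d(w,P_U)<\varepsilon$ to $y$. In particular, $P_U\neq\emptyset$.*

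*Proof.* Call a chain *inner* if the values of its guides lie in $U$. By Lemma 2.1 (ii), each step $v$ of an inner $\varepsilon$-chain satisfies $\ell(v)\ge\|v\|/2$. So an inner $\varepsilon$-chain between points of $V$ has length at most $2\|\ell\|\operatorname{diam}V$.

Let $R$ be the set of points of $V$ from which an inner $\varepsilon$-chain leads to $y$. It contains $y$. Let $w_*$ minimize $\ell$ on the compact set $\operatorname{cl}R$. If $w_*\in P_U$, any $w\in R$ close to $w_*$ will do.

Otherwise $w_*\in U\setminus P(G)$, and $K_G(w_*)$ is well-based by (3.2). If $w_*$ is dominated by some $(x',w)\in G$, then $w,w_*$ is a one-step $\varepsilon$-chain with guide $(x',w)$. If it is not dominated, Lemma 3.2 gives an inner $\varepsilon$-chain with $k\ge1$ from some $w\in V$ to $w_*$. In either case, move the endpoint to a nearby point of $R$ and continue from there to $y$ by an inner chain.

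The chain from $w$ to $w_*$ cannot be inner, since then $w\in R$ and $\ell(w)<\ell(w_*)$. So we are in the first case, with $w\in V\setminus U\subset P_U$. The additional step has length at most $\operatorname{diam}V$. $\square$

The Osgood condition allows us to turn approximate chains into exact ones.

**Lemma 3.4.** *Let $K$ have an Osgood modulus, and let $L,\eta>0$. There is $\varepsilon>0$ such that every $\varepsilon$-chain of length at most $L$ admits points $w'_0=w_0,w'_1,\dots,w'_k$ satisfying*

(i) *$\|w'_j-w_j\|<\eta$ for $j\le k$, and $\|w'_j-y_j\|<\eta$ for $j<k$;*

(ii) *$(x_j,w'_j)$ dominates $w'_{j+1}$ for $j<k$, and does so strictly if $K$ is uniform.*

*Proof.* Put $\sigma(t)=t+2c\,\omega(t)$. By concavity, $t\le\omega(t)/\omega(1)$ on $[0,1]$, so $\int_0^\eta dt/\sigma(t)=\infty$. Choose $\varepsilon<\min\{1,\eta\}$ with $\int_\varepsilon^\eta dt/\sigma(t)>L$.

Given the chain, put $v_j=w_{j+1}-w_j$ and
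$$b_0=\varepsilon,\qquad b_{j+1}=b_j+\sigma(b_j)\|v_j\|.$$
Since $\sigma$ is increasing, $\int_{b_j}^{b_{j+1}}dt/\sigma(t)\le\|v_j\|$. Summing these inequalities gives $b_j<\eta$ for all $j$.

We construct the points $w'_j$ inductively, with $\|w'_j-w_j\|\le b_j-\varepsilon$. For $j<k$ this bound gives $\|w'_j-y_j\|<b_j$. Take $u\in K(x_j,y_j)$ with $\|v_j-u\|<\varepsilon\|v_j\|$. Then $\|u\|\le2\|v_j\|$, and therefore
$$d\big(v_j,K(x_j,w'_j)\big)<\big(\varepsilon+2c\,\omega(b_j)\big)\|v_j\|\le\sigma(b_j)\|v_j\|.$$
Choose a nonzero $v'_j\in K(x_j,w'_j)$ with $\|v'_j-v_j\|<\sigma(b_j)\|v_j\|$. If $K$ is uniform, choose it in the interior of this cone. Then $w'_{j+1}=w'_j+v'_j$ satisfies the required bound. $\square$

**Proposition 3.1.** *Let $K$ have an Osgood modulus and assume (3.2). For every $\eta>0$ there is a finite set $T\subset Z$ such that*

(i) *$d(z,T)<\eta$ for all $z\in G$, and for each $(x,y)\in T$ there is $(x,\tilde y)\in G$ with $\|y-\tilde y\|<\eta$;*

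(ii) *each $w\in V(T)$ either satisfies $d(w,P_U)<\eta$ or is dominated by a point of $T$, strictly if $K$ is uniform.*

*Proof.* Take $\varepsilon\le\min\{\eta,(4\|\ell\|)^{-1}\}$ as in Lemma 3.4, for the accuracy $\eta/2$ and some $L>(2\|\ell\|+1)\operatorname{diam}V$. Fix a finite $\eta/2$-net of $G$. For each point $(x,y)$ of the net, take the chain to $y$ given by Lemma 3.3, and correct it by Lemma 3.4. Let $T$ consist of the points $(x_j,w'_j)$, $j<k$, and $(x,w'_k)$ from all these chains.

Assertion (i) follows from Lemma 3.4 (i). In each chain all values except $w'_0=w_0$ are dominated, and $d(w_0,P_U)<\eta$. $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $K$ be a continuous ordering map. Let $G\subset Z$ be a nonempty compact set such that $K_G(y)$ is well-based for every $y\in V(G)$.*

(i) *Every point of $\operatorname{cl}P(G)$ is a stable value. If $\bar y\in P(G)$ satisfies (2.1) with the constant $\varepsilon$, and $G_n$ are compact sets with $d_H(G_n,G)<h_n\to0$, then $d(\bar y,N(G_n))\le7h_n/\varepsilon$ for large $n$.*

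(ii) *If $K$ has an Osgood modulus, the set of stable values is exactly $\operatorname{cl}P(G)$. For every $\bar y\notin\operatorname{cl}P(G)$ there are finite sets $G_n\to G$ and a neighborhood of $\bar y$ that misses all the sets $N(G_n)$.*

*Proof.* (i) Lower limits are closed, so it suffices to prove the estimate. Apply Lemma 3.1 with $Q=K_G(\bar y)$, $V=V(G)$ and $V'=V(G_n)$. For large $n$ it gives points $y_n\in V(G_n)$ with $\|y_n-\bar y\|\le7h_n/\varepsilon$.

Suppose that, along a subsequence, $y_n$ is dominated by $z'_n=(x'_n,y'_n)\in G_n$. We may assume that $z'_n\to z'=(x',y')\in G$. Then $\bar y-y'\in K(z')$, and $y'=\bar y$ because $\bar y\in N(G)$. For large $n$ we thus have $y'_n\in D(\bar y,\varepsilon/2)$ and
$$0\neq y_n-y'_n\in K(z'_n)\subset K(z')^\theta\subset Q^\theta.$$
This contradicts Lemma 3.1.

(ii) Let $\bar y\notin\operatorname{cl}P(G)$. If $\bar y\notin V(G)$, take finite nets of $G$. Otherwise choose $\ell_0$ with $\ell_0(v)\ge\|v\|$ on $K_G(\bar y)$. By (2.2) and Lemma 2.1 (ii), condition (3.2) holds for $\ell=2\ell_0$ and $U=B(\bar y,r)$ when $r$ is small. Decrease $r$ so that $U\cap P(G)=\emptyset$. Then $U\cap P_U=\emptyset$.

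Let $G_n$ be the set given by Proposition 3.1 for $\eta=r/(n+1)$, $n\ge1$. Then $G_n\to G$ and $N(G_n)\cap B(\bar y,r/2)=\emptyset$. $\square$

**Remark 3.1.** Suppose that $Y$ is finite dimensional, and that $K$ depends only on $y$, has pointed values and has an Osgood modulus. By Proposition 2.1 and Theorem 3.1, a point is stable for a compact set if and only if it is a limit of properly nondominated points. No common functional is needed, and the domination relation may have cycles. For a constant cone, the properly nondominated points of a compact set are dense in the nondominated ones [10], and one recovers the classical stability of all efficient points.

For uniform maps that depend only on the value, compactness can be dropped.

**Theorem 3.2.** *Let $K:Y\rightrightarrows Y$ be a uniform ordering map with an Osgood modulus, and let $A\subset Y$ be nonempty, closed and bounded. For $\bar y\in Y$, the following are equivalent:*

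(a) *$\bar y\in\operatorname{Liminf}N(A_n)$ for all closed sets $A_n$ with $d_H(A_n,A)\to0$;*

(b) *$\bar y$ is a limit of properly nondominated points of $A$.*

*Proof.* (b)$\Rightarrow$(a). We may assume that $\bar y$ itself is properly nondominated, with a constant $\varepsilon_0\le1$. Choose $\varepsilon\in(0,\varepsilon_0/3]$ with $c\,\omega(\varepsilon)\le\varepsilon_0/3$. By Lemma 2.1 (i), $K(\bar y)^\varepsilon\subset K(y)^{\varepsilon_0}$ for $y\in D(\bar y,\varepsilon)$. So Lemma 3.1 applies with $Q=K(\bar y)$ and gives $y_n\in A_n$ with $y_n\to\bar y$.

Suppose that $y'_n\in A_n$ dominates $y_n$ along a subsequence. Choose $a_n\in A$ with $\|a_n-y'_n\|\to0$. All these sequences are bounded and $K$ has the modulus $\omega$, so
$$\varepsilon_0\|\bar y-a_n\|\le d(\bar y-a_n,K(a_n))\to0.$$
Hence $y'_n\to\bar y$, and $K(y'_n)\subset Q^\theta$ for large $n$. This contradicts Lemma 3.1.

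(a)$\Rightarrow$(b). Let $\ell(A)\subset[t_0,t_1]$, $M=4c\|e\|+2$ and $\eta>0$. Define $\beta$ on $[t_0,t_1]$ by
$$\int_\eta^{\beta(t)}\frac{ds}{\omega(s)}=M(t-t_0).$$
This is possible because $\omega$ grows at most linearly. Both $\beta$ and $\beta'=M\omega(\beta)$ are nondecreasing. By the Osgood condition, $\beta(t_1)\to0$ as $\eta\to0$.

Put $\Psi(y)=y+\beta(\ell(y))e$. Then $d_H(\Psi(A),A)\le\beta(t_1)\|e\|$. The set $\Psi(A)$ is closed: if $\Psi(a_n)$ converges, then so does any subsequence of $(a_n)$ along which $\ell(a_n)$ converges.

Suppose that $y\in A$ is not properly nondominated, and put $\varepsilon=\min\{\omega(\eta),(4\|\ell\|)^{-1}\}$. There is $y'\in A$ with $v=y-y'\in K(y')^\varepsilon\setminus\{0\}$. Write $s=\beta(\ell(y'))$ and $t=\beta(\ell(y))-s$. By Lemma 2.1 and the inequality $\omega(s\|e\|)\le\|e\|\omega(s)$,
$$d\big(v,K(\Psi(y'))\big)\le\big(\varepsilon+2c\|e\|\omega(s)\big)\|v\|\le\tfrac M2\,\omega(s)\|v\|\le M\omega(s)\ell(v)\le t.$$
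The closed convex cone $K(\Psi(y'))$ contains $D(te,t)$, so it contains $v+te=\Psi(y)-\Psi(y')$. This vector is nonzero because $\ell(v+te)>0$. Thus $\Psi(y)$ is dominated in $\Psi(A)$.

Consequently, every point of $N(\Psi(A))$ is within $\beta(t_1)\|e\|$ of a properly nondominated point of $A$. Letting $\eta\to0$ proves (b). $\square$

## 4. Limits of Solution Sets

We return to compact problems and describe all the limits that perturbations can produce. We begin with the counterpart, for exact solutions, of the upper inclusions in [4, Propositions 3.2 and 3.3].

**Lemma 4.1.** *Let $K$ be continuous and uniform. Then the set of pairs $(z',y)$ such that $z'$ strictly dominates $y$ is open. Consequently, for compact $G$, the set $S_w(G)$ is compact, and $\operatorname{Limsup}S_w(G_n)\subset S_w(G)$ whenever $G_n\to G$.*

*Proof.* Let $z'=(x',y')$ strictly dominate $y$. Then $v=y-y'-\delta e\in K(z')$ for some $\delta>0$. If $z'_n=(x'_n,y'_n)\to z'$ and $y_n\to y$, then $d(v,K(z'_n))\to0$. So, for large $n$,
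$$y_n-y'_n\in K(z'_n)+B(\delta e,\delta)\subset\operatorname{int}K(z'_n).$$
The inclusion for the upper limit follows because each $z'\in G$ is a limit of points of $G_n$. The choice $G_n=G$ shows that $S_w(G)$ is closed. $\square$

**Theorem 4.1.** *Let $K$ be a continuous uniform ordering map with an Osgood modulus, and let $G\subset Z$ be nonempty and compact. For a closed set $E\subset Z$, the following are equivalent:*

(a) *$E=\operatorname{Lim}S(G_n)$ for some compact sets $G_n\to G$;*

(b) *$E\subset S_w(G)$ and $P(G)\subset V(E)$.*

*If (b) holds, the sets $G_n$ can be chosen finite, and such that both $S(G_n)$ and $S_w(G_n)$ converge to $E$ in the Hausdorff distance.*

*If, moreover, $G$ is the graph of a continuous map $f:A\to Y$ on a compact set $A\subset X$ without isolated points, the same convergences can be obtained with $G_n=\operatorname{Gr}f_n$, where $f_n:A\to Y$ are continuous and $f_n\to f$ uniformly.*

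*Proof.* (a)$\Rightarrow$(b). Lemma 4.1 gives $E\subset S_w(G)$. For $p\in P(G)$, Theorem 3.1 gives $(x_n,y_n)\in S(G_n)$ with $y_n\to p$. This sequence has a cluster point, which belongs to $E$ and has the value $p$.

(b)$\Rightarrow$(a). Lemma 3.3 with $U=Y$ shows that $P(G)\ne\emptyset$, so $E$ is nonempty and compact. Fix $\rho>0$. We construct $H$, of either required type, such that
$$d_H(H,G)\le\rho,\qquad\sup_{z\in S_w(H)}d(z,E)\le\rho,\qquad\sup_{z\in E}d(z,S(H))\le2\rho.\tag{4.1}$$
Since $S(H)\subset S_w(H)$, it then suffices to take $\rho=1/n$. Put $m=\|e\|+1\ge2$ and $\kappa=2m^2$.

*Step 1: the points to be kept.* Take a finite $\rho$-net $E_0\subset E$. List its distinct values as $y_1,\dots,y_q$, with $\ell(y_1)\le\dots\le\ell(y_q)$. For $i<j$ we have $\ell(y_i-y_j)\le0<\|y_i-y_j\|$. Hence there is $\gamma\in(0,\rho)$ such that
$$\text{for }i<j,\text{ no point with value in }D(y_j,\gamma)\text{ dominates an element of }D(y_i,\gamma).\tag{4.2}$$

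For each $i$ and each $\delta>0$, no point sufficiently close to $G$ dominates $y_i-\delta e$. Otherwise, passing to a limit, we would find $z'=(x',y')\in G$ with $y_i-\delta e-y'\in K(z')$. Then $z'$ would strictly dominate $y_i$, contrary to $E\subset S_w(G)$.

We can therefore choose successively $\delta_q>\dots>\delta_1>\delta_0>0$ such that $\kappa\delta_q\le\gamma$ and, for $1\le i\le q$,
$$\text{no point }z\text{ with }d(z,G)\le\kappa\delta_{i-1}\text{ dominates }y_i-\delta_ie.\tag{4.3}$$
Put $T_i=\{(x,y_i-\delta_ie)\mid(x,y_i)\in E_0\}$ for $1\le i\le q$.

*Claim.* Let $H=H_0\cup\dots\cup H_q$, where every point of $H_i$ is within $\kappa\delta_i$ of $G$. For $i\ge1$, suppose also that $T_i\subset H_i$ and that each $b\in V(H_i)$ satisfies
$$\|b-y_i\|\le\kappa\delta_i,\qquad\ell(b)\ge\ell(y_i-\delta_ie).$$
Then $T_1\cup\dots\cup T_q\subset S(H)$.

Indeed, $y_i-\delta_ie$ is not dominated by a point of $H_j$ with $j<i$, by (4.3), nor with $j>i$, by (4.2). It is not dominated by a point of $H_i$ either, since a dominating point has a strictly smaller value of $\ell$.

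*Step 2: removal of the other solutions.* Take $T$ from Proposition 3.1 with $U=Y$ and $\eta=\delta_0$. For each $w\in V(T)$ with $d(w,P(G))<\delta_0$, choose $p\in P(G)$ with $\|w-p\|<\delta_0$. By (b), there is $x$ with $(x,p)\in E$. Add the point $(x,p-\delta_0e)$ to $T$. It strictly dominates $w$, because $w-p+\delta_0e\in B(\delta_0e,\delta_0)$.

The resulting finite set $T_0$ has the following properties:

1. $d(z,T_0)<\delta_0$ for all $z\in G$;
2. for each $(x,y)\in T_0$ there is $(x,\tilde y)\in G$ with $\|y-\tilde y\|<m\delta_0$;
3. each $t\in T_0$ either satisfies $d(t,E)<m\delta_0$ or has its value strictly dominated by a point of $T_0$.

Now $H=T_0\cup\dots\cup T_q$ satisfies (4.1). The first inequality follows from properties 1 and 2, the second from property 3, and the third from the Claim with $H_i=T_i$.

*Step 3: continuous objectives.* Let $G=\operatorname{Gr}f$. The points of $T_1\cup\dots\cup T_q$ have distinct first coordinates. Since $A$ has no isolated points, we can move the first coordinates of the points of $T_0$ within $A$ so that all first coordinates in $T_0\cup\dots\cup T_q$ become distinct. If the moves are small, properties 1–3 persist, by Lemma 4.1 and the continuity of $f$.

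Put $g_0=f+m\delta_0e$. For $t=(x_t,y_t)\in T_0\cup\dots\cup T_q$, let $A_t=A\cap D(x_t,r)$. Choose $r>0$ so small that these sets are pairwise disjoint and, for $x\in A_t$,
$$\|f(x)-y_t\|<m\delta_0\ \text{ if }t\in T_0,\qquad\|f(x)-y_i\|<m\delta_0\ \text{ if }t\in T_i,\ i\ge1.$$
Then $g_0(x)-y_t$ lies in the interior of every ordering cone when $x\in A_t$. Define the continuous map
$$g(x)=\begin{cases}y_t+r^{-1}d(x,x_t)\,\big(g_0(x)-y_t\big),&x\in A_t,\\ g_0(x),&x\in A\setminus\bigcup_tA_t,\end{cases}$$
and put $H=\operatorname{Gr}g$. This set contains $T_0\cup\dots\cup T_q$.

For $x\in A_t\setminus\{x_t\}$, the value $g(x)$ is strictly dominated by $t$. For $x\notin\bigcup_tA_t$, it is strictly dominated by a point of $T_0$, by property 1. Hence $S_w(H)\subset T_0\cup\dots\cup T_q$, and property 3 gives the second inequality in (4.1).

For $i\ge1$, let $H_i$ be the part of $H$ lying over $\bigcup_{t\in T_i}A_t$, and let $H_0$ be the rest. On $A_t$, the point $g(x)$ lies on the segment $[y_t,g_0(x)]$. It follows that $\|g(x)-f(x)\|\le m^2\delta_i$ on the part of $A$ under $H_i$, for all $i\ge0$. For $i\ge1$ we also have there
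$$\|g(x)-y_i\|\le\kappa\delta_i,\qquad\ell(g(x))\ge\ell(y_i-\delta_ie).$$
Thus $\|g-f\|_\infty\le\rho$, and the Claim gives the third inequality in (4.1). $\square$

The theorem yields exact criteria in the value space and in the product space.

**Corollary 4.1.** *Let $K$ and $G$ be as in Theorem 4.1.*

(i) *The sets $\operatorname{Lim}N(G_n)$, for $G_n\to G$, are exactly the closed sets $W$ with $P(G)\subset W\subset N_w(G)$. The limit exists for every sequence $G_n\to G$ if and only if $P(G)$ is dense in $N_w(G)$.*

(ii) *A point $\bar z$ belongs to $\operatorname{Liminf}S(G_n)$ for every sequence $G_n\to G$ if and only if each neighborhood of $\bar z$ contains $G_p$ for some $p\in P(G)$.*

*Proof.* (i) Theorem 3.1 and Lemma 4.1 give
$$\operatorname{cl}P(G)\subset\operatorname{Liminf}N(G_n)\subset\operatorname{Limsup}N(G_n)\subset N_w(G).$$
To realize $W$, apply Theorem 4.1 to $E=G\cap(X\times W)$. If $\operatorname{cl}P(G)\ne N_w(G)$, alternate two sequences realizing these two sets.

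(ii) For $p\in P(G)$ there are $(x_n,y_n)\in S(G_n)$ with $y_n\to p$, and their distance to $G_p$ tends to zero. This proves sufficiency. If an open neighborhood $O$ of $\bar z$ contains no such $G_p$, then $E=S_w(G)\setminus O$ satisfies condition (b) of Theorem 4.1 and omits $\bar z$. $\square$

**Corollary 4.2.** *Let $K$ be as in Theorem 4.1, and let $A\subset X$ be nonempty, compact and without isolated points. For all $f$ in a residual subset of $C(A,Y)$, the set $P(\operatorname{Gr}f)$ is dense in $N_w(\operatorname{Gr}f)$.*

*Proof.* By Lemma 4.1, the map $f\mapsto N_w(\operatorname{Gr}f)$ is upper semicontinuous, and its values are nonempty and compact. Fort's theorem [16] states that such a map into a metric space is lower semicontinuous on a residual set. For $f$ in this set, Theorem 4.1 gives $f_n\to f$ with $\operatorname{Lim}N_w(\operatorname{Gr}f_n)=\operatorname{cl}P(\operatorname{Gr}f)$. Lower semicontinuity then yields $N_w(\operatorname{Gr}f)\subset\operatorname{cl}P(\operatorname{Gr}f)$. $\square$

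## 5. Sharpness of the Osgood Condition

The last result shows that no weaker modulus is sufficient in Theorems 3.1 (ii), 3.2 and 4.1. It covers, in particular, every Hölder modulus of exponent less than one.

**Theorem 5.1.** *Let $\omega$ be a modulus with $\int_0^1dt/\omega(t)<\infty$, and let*
$$A=\{(t,-t^2/2)\mid0\le t\le1\}\subset\mathbb R^2.$$
*There is a continuous uniform ordering map $K:\mathbb R^2\rightrightarrows\mathbb R^2$ with the modulus $\omega$ such that $P(A)=\{0\}$, while $\operatorname{Lim}N(A_n)=A$ for all compact sets $A_n\to A$.*

*Proof.* We use the Euclidean norm. For $y=(y_1,y_2)$, put
$$\tau(y)=\min\{\max\{y_1,-1\},2\},\qquad u(y)=y_2+\tfrac12\tau(y)^2,$$
$$a(y)=-\tau(y)+\min\{1,\omega(|u(y)|)\},\qquad K(y)=\{v\mid v_1\ge0,\ v_2\ge a(y)v_1\}.$$
Since $|a|\le2$, the map $K$ is uniform, with $e$ and $\ell$ multiples of $(1,3)$ and $3v_1+v_2$.

For $v\in K(y)$ one has $d(v,K(y'))\le|a(y)-a(y')|\,\|v\|$. The function $u$ is $3$-Lipschitz, and $\omega$ is concave, hence subadditive. So, with $s=\|y-y'\|$,
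$$|a(y)-a(y')|\le\min\{s,3\}+3\omega(s)\le\big(3/\omega(3)+3\big)\omega(s).$$
Thus $K$ has the modulus $\omega$, and in particular it is continuous.

The set $\Omega=\{y\mid-1\le y_1\le2,\ \omega(|u(y)|)\le1\}$ is a neighborhood of $A$. Suppose that $y'\in\Omega$ dominates $y\in\Omega$. Put $\Delta=y_1-y'_1\ge0$, $b=u(y)-u(y')$ and $p=|u(y')|$. Then
$$b=y_2-y'_2+y'_1\Delta+\tfrac12\Delta^2\ge\omega(p)\Delta+\tfrac12\Delta^2,\qquad b>0.\tag{5.1}$$

As $u=0$ on $A$, this gives $N(A)=A$. Let $y=(t,-t^2/2)$ with $t>0$. When $y'\in A$ tends to $y$ from the left, the direction of $y-y'$ tends to that of $(1,-t)\in K(y)$. Hence $y\notin P(A)$. On the other hand, $d(-y',K(0))\ge y'_1\ge\|y'\|/2$ for $y'\in A$. Therefore $P(A)=\{0\}$.

By the assumption on $\omega$, the formula
$$\Theta(s)=\int_0^s\Big(\frac2{\omega(|t|)}+\frac2{\sqrt{|t|}}\Big)dt$$
defines a continuous, odd, increasing function on $\mathbb R$. We claim that, in the situation of (5.1),
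$$0\le y_1-y'_1\le\Theta(u(y))-\Theta(u(y')).\tag{5.2}$$
If $b\le p$, then $|t|\le2p$ on $[u(y'),u(y)]$, so $\omega(|t|)\le2\omega(p)$. The right-hand side of (5.2) is then at least $b/\omega(p)\ge\Delta$. If $b>p$, then $|t|\le2b$ on this interval, and the right-hand side is at least $\sqrt{2b}\ge\Delta$. This proves the claim.

Let $A'$ be compact, with $h=d_H(A',A)$ so small that $A'\subset\Omega$. Then $|u|\le3h$ on $A'$. For $y\in A'$, consider the compact set
$$R=\{y'\in A'\mid0\le y_1-y'_1\le\Theta(u(y))-\Theta(u(y'))\}.$$
It contains $y$. By (5.2), it also contains every point of $A'$ that dominates one of its points. By (5.1), a minimizer $y^*$ of $u$ on $R$ therefore belongs to $N(A')$. Moreover,
$$|y^*_1-y_1|\le2\Theta(3h),\qquad|y^*_2-y_2|\le6h+4\Theta(3h).$$
Both bounds tend to zero with $h$, uniformly in $y$. Since $N(A')\subset A'$, the conclusion follows. $\square$

**Remark 5.1.** Replacing $a$ by $-\tau$ in this proof gives a Lipschitz ordering map with the same cones on $A$. By Theorem 3.1, its only stable value is the origin. Thus, under the assumptions of Theorem 3.1 (ii), the stable values are determined by the cones at the feasible points. Without the Osgood condition, two ordering maps can agree on the feasible set while one makes a whole arc stable and the other a single point.
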